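# One-Layer Interleaved Head Attention on CPM-3: A Head–Neuron Trade-off, Tight up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Duvvuri et al. (2026) introduced Interleaved Head Attention (IHA) and the counting task CPM-3. On $N$ tokens, their IHA solution uses $\lceil\sqrt N\rceil$ heads and about $N^3$ parameters, and they compare it with an $N$-head construction for multi-head attention (MHA). We determine the cost of this task up to logarithmic factors. We consider one softmax layer, an arbitrary token-wise encoder, a ReLU MLP and output error at most $1/4$. The bounds below are for modulus $N$ and a coprime multiplier.

A model with $H$ heads, $P$ pseudo-heads and $U$ ReLU units must satisfy $HP(U+1)=\Omega(N/\log N)$, at every dimension and precision. Conversely, for all $H\ge5$ and $P\ge1$, $O(\lceil N/(HP)\rceil\log N)$ units suffice. Without an MLP, IHA with $P=H$ solves the task with $\lceil\sqrt N\rceil$ heads of dimension 8, whereas MHA needs $\Omega(N/\log N)$ heads. With $O(N\log N)$ units, three MHA heads suffice. The optimal parameter count is $\widetilde\Theta(\sqrt N)$ with unrestricted real weights, and $\widetilde\Theta(N)$ when logits, values and the MLP's Lipschitz constant are polynomially bounded.

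## 1 Introduction

Interleaved Head Attention (Duvvuri et al., 2026) gives each of its $H$ heads $P$ pseudo-queries, pseudo-keys and pseudo-values, obtained by mixing projections across heads. It is meant for questions that combine several facts. Counting the two-step chains that leave an entity, for instance, means multiplying two counts at each intermediate entity and adding the products.

Count Permutation Match-3 (CPM-3) is their arithmetic model of such questions. Their Theorem 4 solves it with $\lceil\sqrt N\rceil$ IHA heads or $N$ MHA heads. Both constructions copy the sequence to every position and leave the counting to an MLP with about $N^3$ parameters. The theorem gives no lower bound for other MHA models. It therefore leaves open whether the gap is real and how far either construction can be improved.

We answer both questions. The resource that matters is the number $HP$ of softmax normalizations at a position. Each normalization can perform one multiplication, and $U$ ReLU units can unpack about $U/\log N$ useful products from it. No model does substantially better.

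> **Main Contributions.** For one-layer models with a ReLU MLP, modulus $N$ and a coprime multiplier:
>
> 1. **Trade-off.** For $H\ge5$ and any $P$, the least number of units satisfies $U+1=\widetilde\Theta(\lceil N/(HP)\rceil)$. The lower bound allows any dimension, precision and MLP depth.
> 2. **Heads.** Without an MLP, the head complexity is $\widetilde\Theta(\sqrt N)$ for IHA with $P=H$ and $\widetilde\Theta(N)$ for MHA. An MLP with $O(N\log N)$ units removes the gap.
> 3. **Parameters.** The count drops from order $N^3$ to $O(\sqrt{N\log N})$ with unrestricted weights, and to $O(N)$ at polynomial numerical range. Both bounds are optimal up to a factor $O(\log N)$.

## 2 Related Work

Earlier lower bounds concern the decision problem Match3. Sanford et al. (2023) show that the product of heads, dimension and precision of one layer must be nearly linear in $N$. At infinite precision, Kozachinskiy et al. (2025), following Kozachinskiy (2024), show that the largest of head count, dimension and MLP size is $N^{\Omega(1)}$. Neither result constrains the head count once the dimension reaches $N$, as it does in the CPM-3 constructions of Duvvuri et al.

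Dimension-free head bounds are known for attention without an MLP (Rajaraman et al., 2026; Viswanathan et al., 2026). Hsu (2026) treats parity with a rational readout. He also treats normalized ReLU readouts, with a bound that depends on the margin and decays exponentially with depth. The parity bounds in these works rest on polynomial degree. For a fixed query token, CPM-3 is only quadratic in the token indicators, so it calls for a different argument. Appendix A credits the tools we use.

## 3 Background

**Notation.** We write $[N]=\{1,\dots,N\}$, $\log$ for the binary logarithm and $\mathbb 1[\cdot]$ for an indicator. Bold letters denote vectors and matrices. A tilde on an asymptotic symbol hides powers of $\log N$.

### 3.1 CPM-3 and One-Layer Models

**Definition 1 (CPM-3).** Fix a modulus $M$ and an integer multiplier $G$. For $x\in\{0,\dots,M-1\}^N$, let
$$\mathrm{CPM}_i=\bigl|\{(j_1,j_2)\in[N]^2:\ x_i+Gx_{j_1}+x_{j_2}\equiv0\pmod M\}\bigr|.$$
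The *effective modulus* is $K=M/\gcd(G,M)$. **Throughout, we assume $48\le K\le M\le N$.** The case described in the introduction is $K=N$.

**Definition 2 (One-layer model).** An arbitrary encoder produces row vectors $\boldsymbol e_j=\boldsymbol e(x_j,j)$. For $h\in[H]$ and $p\in[P]$, the pseudo-query is
$$\boldsymbol q_{h,p}(j)=\sum_{m=1}^H\alpha^Q_{m,h,p}\,\boldsymbol e_j\boldsymbol W_Q^{(m)}.$$
Pseudo-keys $\boldsymbol k_{h,p}$ and pseudo-values $\boldsymbol v_{h,p}$ are defined likewise. The layer computes
$$\boldsymbol o_{h,p}(i)=\frac{\sum_{j,p'}e^{\langle\boldsymbol q_{h,p}(i),\boldsymbol k_{h,p'}(j)\rangle}\boldsymbol v_{h,p'}(j)}{\sum_{j,p'}e^{\langle\boldsymbol q_{h,p}(i),\boldsymbol k_{h,p'}(j)\rangle}},\qquad \boldsymbol y_i=\sum_{h,p}\boldsymbol o_{h,p}(i)\,\boldsymbol W_{h,p},\tag{1}$$
where $\boldsymbol W_{h,p}=R_{h,p}\boldsymbol W_O^{(h)}$ with scalars $R_{h,p}$.

The MLP has $U\ge0$ units. Each is the ReLU of an affine function of $\boldsymbol e_i$, $\boldsymbol y_i$ and earlier units. The output is affine in $\boldsymbol e_i$, $\boldsymbol y_i$ and the units. The model *solves* CPM-3 if its output is within $1/4$ of $\mathrm{CPM}_i$ for all $x$ and $i$.

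Equation (1) is the unmasked form of Algorithm 1 of Duvvuri et al., and $P=1$ gives MHA. Our lower bounds allow arbitrary matrices $\boldsymbol W_{h,p}$, so they also cover the cross-head collapse in their Definition 3. As they do, we count the parameters of the attention layer and the MLP. Appendix B.4 shows that charging for the encoder does not change our parameter bounds.

**Definition 3 (Range).** A model has *range* $2^\beta$, where $\beta\ge0$, if all logits and all vectors $\boldsymbol v_{h,p'}(j)\boldsymbol W_{h,p}$ have magnitude at most $2^\beta$, and the MLP is $2^\beta$-Lipschitz in $\boldsymbol y_i$.

## 4 The Head–Neuron Trade-off

### 4.1 Representing CPM-3 using Softmax Normalization

**Theorem 1 (Constructions).** In each setting below, some one-layer model solves CPM-3 with an MLP of width two and $U=O(\ell\log N)$ units. If $\ell=1$, then $U=0$ suffices.

**(a)** $H\ge5$, $P\ge6$ and $\ell=\lceil K/(HP)\rceil$. The encoder has 19 integer features and the head dimension is 8. If $P\le N$, the range is $2^{O(\ell\log N)}$.

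**(b)** $H\ge3$, $P\ge1$ and $\ell=\lceil K/(H-2)\rceil$. The embedding and head dimensions are $O(M/\ell)$.

**Proof sketch.** The count is an inner product of two histograms of length $K$.

**Why one softmax can multiply.** Attention can place one histogram statistic $\Phi$ in its numerator and another, $\Psi$, in its denominator. The ratio $\Phi/(1+\epsilon\Psi)\approx\Phi-\epsilon\Phi\Psi$ contains their product. The collapse adds $HP$ such products.

**Why neurons can replace heads.** Pack $\ell$ histogram entries into the digits of $\Phi$, and their partners into $\Psi$ in reverse order. One digit of $\Phi\Psi$ is then a sum of $\ell$ products. The MLP extracts this digit once, after all the products have been added. The full proof is in Appendix B.1.

### 4.2 Lower Bounds at Any Dimension

**Theorem 2 (Product bound).** Every one-layer model that solves CPM-3 satisfies
$$HP\,(U+1)\ \ge\ \frac{K\log(6N/K)}{480\log N}.$$

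**Proof sketch.** On suitable inputs, CPM-3 reveals the inner product of two vectors stored in different segments of the sequence. A partition into rectangles that predicts this inner product needs exponentially many parts.

**Why dimension does not help.** Once we know which earlier units are active, the next unit tests one affine function of $\boldsymbol y_i$. The first segment enters that function through only $O(HP)$ real numbers. The test can therefore be predicted by splitting each current rectangle into $N^{O(HP)}$ parts, and there are only $U+1$ tests. The full proof is in Appendix B.2.

Packing digits requires large numbers. The next theorem shows that a small model cannot avoid them.

**Theorem 3 (Bounded range).** Every one-layer model of range $2^\beta$ that solves CPM-3 satisfies
$$HP\,(\beta+\log N)+(U+1)\log N\ \ge\ \frac{K\log(6N/K)}{192}.$$

**Proof sketch.** Round all denominators once at the start. Each later test then costs only $N^{O(1)}$ parts. The full proof is in Appendix B.3.

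### 4.3 Optimal Head and Parameter Counts

**Corollary 4 (Heads and units).**

1. For $H\ge5$ and $P\ge1$, the least $U$ satisfies $U+1=\widetilde\Theta(\lceil K/(HP)\rceil)$.
2. Let $U=0$. MHA needs $\Omega(K/\log N)$ heads, and $K+2$ suffice. IHA with $P=H$ needs $\Omega(\sqrt{K/\log N})$ heads, and $\lceil\sqrt K\rceil$ suffice.
3. If $U=0$ and $K\le N^{1-\delta}$ for a fixed $\delta>0$, these two head complexities are $\Theta_\delta(K)$ and $\Theta_\delta(\sqrt K)$.
4. Three MHA heads suffice with $O(K\log N)$ units.

**Corollary 5 (Parameters).** Let $K=N$. There is an absolute constant $C$ such that, for $C\log N\le\beta\le\infty$, the least parameter count $W$ of a one-layer IHA model of range $2^\beta$ that solves CPM-3 satisfies
$$W=\Omega\!\left(\frac N\beta+\sqrt{\frac N{\log N}}\right),\qquad W=O\!\left(\frac{N\log N}\beta+\sqrt{N\log N}\right).$$

Both corollaries are proved in Appendix B.4.

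## 5 Conclusion

On CPM-3, heads, pseudo-heads and ReLU units are interchangeable through their product, up to logarithms and once $H\ge5$. The quadratic head advantage suggested by Duvvuri et al. holds for attention-only models. It disappears at an MLP size far below the one they use.

**Limitations.** The bounds on $U+1$ differ by a factor $O(\log^2N)$, or $O_\delta(\log N)$ when $K\le N^{1-\delta}$. Our constructions use their own encoders, and we make no claim about training. The lower bounds do not cover deeper transformers, gated or smooth activations, or the decision version of the task.

# Appendix

## A Extended Related Work

**Lower-bound tools.** Splitting softmax numerators and denominators between two parties follows Sanford et al. (2023) and Kozachinskiy (2024). Rajaraman et al. (2026) clear denominators and count sign patterns to remove the dimension for a linear readout. Approximating rows by a small net under a product distribution is the idea of Kremer et al. (1999). Gate-by-gate arguments for inner product go back to Gröger and Turán (1991) and Nisan (1993). Lemma 10 is the standard discrepancy bound (see Chor and Goldreich, 1988). Our step is to apply the net argument afresh at each ReLU unit, which makes the cost linear in both $HP$ and $U+1$.

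**Construction tools.** Digit packing is Kronecker substitution. Lemma 7 is the folding construction familiar from Telgarsky (2016). Linearizing softmax to perform arithmetic appears in Giannou et al. (2023).

**The original MLP.** Duvvuri et al. use the activation $\mathrm{ReLU}(1-(z\bmod M))$. On integers it equals $\mathrm{ReLU}(1-\mathrm{dist}(z,M\mathbb Z))$. On the relevant inputs, Lemma 7 implements this with $O(\log(GM))$ ordinary units.

## B Proofs

### B.1 Representing CPM-3 (Theorem 1)

Fix $\ell$ as in the theorem. Set $T=\lceil K/\ell\rceil$, $B=32N^2$, $L=B^\ell$ and $g=\gcd(G,M)$.

**Removing the modulus.** For tokens $a,b,c$, define
$$u(a)=\frac{Ga\bmod M}{g},\qquad w(b)=\lfloor b/g\rfloor+3K\,(b\bmod g),\qquad t(c)=w(-c\bmod M).$$
Then $0\le u<K$ and $0\le w,t<3M$. We claim that
$$c+Ga+b\equiv0\pmod M\iff u(a)+w(b)-t(c)\in\{0,K\}.\tag{2}$$
Put $c'=-c\bmod M$ and $z=u(a)+\lfloor b/g\rfloor-\lfloor c'/g\rfloor$, so that $-K<z<2K$. The congruence says that $b\equiv c'\pmod g$ and $K\mid z$. If $b\equiv c'\pmod g$, then $u+w-t=z$. Otherwise $u+w-t$ differs from $z$ by a nonzero multiple of $3K$ and lies outside $[-K,2K]$. This proves (2).

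**Splitting into blocks.** Write $u=\ell u_1+u_0$ and $t=\ell t_1+t_0$ with $0\le u_0,t_0<\ell$. Then $0\le u_1<T$. Each of the integers $w(b)$ and $w(b)-K$ has exactly two representations $\ell w_1+w_0$ with $-\ell\le w_0<\ell$. Call the four resulting distinct pairs $(w_1^\nu(b),w_0^\nu(b))$, for $\nu\in[4]$.

The pair $(t_1-u_1,\,t_0-u_0)$ is a representation of $t-u$ of the same kind. By (2), it is one of these four pairs exactly when the congruence holds. Hence
$$\mathbb 1[c+Ga+b\equiv0]=\sum_{\nu=1}^4\mathbb 1[u_1(a)+w_1^\nu(b)=t_1(c)]\;\mathbb 1[u_0(a)+w_0^\nu(b)=t_0(c)].\tag{3}$$

For $0\le s<T$, define
$$\varphi_s(a)=\mathbb 1[u_1(a)=s]\,B^{u_0(a)},\qquad \psi_s(c,b)=\sum_\nu\mathbb 1[s+w_1^\nu(b)=t_1(c)]\,B^{w_0^\nu(b)-t_0(c)}.$$
At position $i$, put
$$\Phi_s=\sum_j\varphi_s(x_j),\qquad\Psi_s=\sum_j\psi_s(x_i,x_j),\qquad Z=\sum_s\Phi_s\Psi_s.$$
The sum $\sum_s\Phi_s$ is an integer at most $NB^{\ell-1}\le L$, and it equals $N$ when $\ell=1$. Also $\Psi_s\le4NB^{\ell-1}\le L$, so $Z\le L^2$.

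**Lemma 6.** $Z=\mathrm{CPM}_i+Bz+\theta$ with $z\in\mathbb Z$ and $0\le\theta\le1/8$. If $\ell=1$, then $z=0$.

*Proof.* Expanding $Z$ gives a term $B^{u_0(x_{j_1})+w_0^\nu(x_{j_2})-t_0(x_i)}$ for each $(j_1,j_2,\nu)$ with $u_1(x_{j_1})+w_1^\nu(x_{j_2})=t_1(x_i)$. By (3), exactly $\mathrm{CPM}_i$ terms have exponent zero. Terms with negative exponent sum to at most $4N^2/B=1/8$. Terms with positive exponent are multiples of $B$, and there are none when $\ell=1$. ∎

**Lemma 7.** On $|y|\le2^kB$, a width-two ReLU network with $2k+4$ units computes $\mathrm{dist}(y,B\mathbb Z)$. The network is 1-Lipschitz on $\mathbb R$.

*Proof.* An absolute value costs two units. For $k\ge1$, the map $y\mapsto|y|-2^{k-1}B$ preserves the distance to $B\mathbb Z$ and halves the interval. After $k$ such steps $|y|\le B$, and the distance is $B/2-\bigl||y|-B/2\bigr|$. Every step is 1-Lipschitz. ∎

Since $0\le\mathrm{CPM}_i\le B/2$, it now suffices for attention to produce a scalar $y$ with $|y|\le L^6$ that lies within $1/8$ of $Z+B\mathbb Z$. Lemmas 6 and 7 then give $\mathrm{CPM}_i$ to within $1/4$, using $O(\log L)=O(\ell\log N)$ units. If $\ell=1$ and the multiple of $B$ added to $Z$ does not depend on the input, an output bias suffices.

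**Proof of (a).** Let $\epsilon=L^{-4}$, $\Lambda=15\ln L$ and $J=(P-5)N$. The 19 features of a token are $1$, $(u_0,u_1,u_1^2)$, $(t_0,t_1,t_1^2)$ and the four triples $(w_0^\nu,w_1^\nu,(w_1^\nu)^2)$.

*Keys and values.* Use the five base keys
$$\bigl(1,w_1^\nu,(w_1^\nu)^2,w_0^\nu,0,0,0,0\bigr)\quad(\nu\in[4]),\qquad\bigl(0,0,0,0,1,u_1,u_1^2,u_0\bigr).$$
In every head, these are pseudo-keys 1 to 5, and the other pseudo-keys are zero. Pseudo-value 5 has first coordinate 1. All other value entries are zero.

*Queries.* Since $T\le HP$, we can give each block $s$ its own pair $(h,p)$. Its pseudo-query is
$$\bigl(-\Lambda(s-t_1)^2-t_0\ln B+\ln(\epsilon J),\ -2\Lambda(s-t_1),\ -\Lambda,\ \ln B,\ \ -\Lambda s^2+\ln(\epsilon^2J),\ 2\Lambda s,\ -\Lambda,\ \ln B\bigr).$$
This vector is quadratic in $s$, with coefficients linear in the features. It is therefore a mixture of three base queries with weights $1,s,s^2$. Unused pairs get a zero query and $R_{h,p}=0$.

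*Attention.* The logits against pseudo-key $\nu\le4$ and pseudo-key 5 of token $j$ are, respectively,
$$-\Lambda\bigl(s+w_1^\nu(x_j)-t_1(x_i)\bigr)^2+\bigl(w_0^\nu(x_j)-t_0(x_i)\bigr)\ln B+\ln(\epsilon J),$$
$$-\Lambda\bigl(u_1(x_j)-s\bigr)^2+u_0(x_j)\ln B+\ln(\epsilon^2J).$$
The zero keys contribute $J$ to the denominator. The first output coordinate for block $s$ is thus
$$\tilde o_s=\frac{\epsilon^2\tilde\Phi_s}{1+\epsilon\tilde\Psi_s+\epsilon^2\tilde\Phi_s},$$
where $\tilde\Phi_s-\Phi_s$ and $\tilde\Psi_s-\Psi_s$ lie in $[0,Le^{-\Lambda}]=[0,L^{-14}]$.

Let $o_s$ be the same expression without tildes. Both partial derivatives of $a/(1+a+b)$ have magnitude at most 1 for $a,b\ge0$. Hence $|\tilde o_s-o_s|\le2L^{-14}$.

Put $\rho=\epsilon\Psi_s+\epsilon^2\Phi_s\le2\epsilon L$. The identity $\frac1{1+\rho}=1-\rho+\frac{\rho^2}{1+\rho}$ gives
$$-\epsilon^{-3}o_s=-\epsilon^{-1}\Phi_s+\Phi_s\Psi_s+\Phi_s\Bigl(\epsilon\Phi_s-\frac{\rho^2}{\epsilon(1+\rho)}\Bigr).$$
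The last bracket has magnitude at most $4\epsilon L^2$.

*Collapse.* Set $R_{h,p}=-\epsilon^{-3}$ on the used pairs, and let the output projection add the first coordinates. The result $y$ satisfies
$$\Bigl|y-Z+L^4\sum_s\Phi_s\Bigr|\le4\epsilon L^3+2TL^{-2}\le\frac6L\le\frac18.$$
The offset $L^4\sum_s\Phi_s$ is a multiple of $B$, is at most $L^5$, and is constant when $\ell=1$. So $y$ has the required form.

The projected values have norm at most $L^{12}$, and the MLP is 1-Lipschitz. When $P\le N$, the logits have magnitude $O(N^2\ln L)$. The range is therefore $L^{O(1)}$. ∎

**Proof of (b).** Making all pseudo-heads of a head identical leaves its softmax averages unchanged, so it suffices to treat $P=1$. As $\eta\to0$, a head with logits $\eta\lambda_j$ and scalar values $v_j$ outputs
$$\bar v+\eta\,(\overline{v\lambda}-\bar v\,\bar\lambda)+O(\eta^2),$$
where bars denote averages over $j$.

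For each of the $T\le H-2$ blocks, use a head with $\lambda_j=\psi_s(x_i,x_j)$ and $v_j=\varphi_s(x_j)$. Put $\chi_j=\sum_s\varphi_s(x_j)\psi_s(x_i,x_j)$. These heads sum to
$$\frac1N\sum_s\Phi_s+\eta\bar\chi-\frac{\eta Z}{N^2}+O(\eta^2).\tag{4}$$

Two further heads reproduce the first two terms. One has zero logits and values $\sum_s\varphi_s(x_j)$. For the other, set $\sigma_1=1-N$ and $\sigma_j=1$ for $j>1$, and take $v_j=\sigma_j$ and $\lambda_j=\chi_j/\sigma_j$. Since $\bar\sigma=0$, it outputs $\eta\bar\chi+O(\eta^2)$.

Subtract (4) from the sum of these two heads and multiply by $N^2/\eta$. This gives $y=Z+O(\eta)$. There are finitely many inputs, so some $\eta>0$ makes the error at most $1/8$ on all of them.

It remains to realize the logits. Let $\boldsymbol\delta_k$ be standard basis vectors, indexed by a sufficiently long interval of $O(M/\ell)$ integers. Put $\boldsymbol k_s=\sum_\nu B^{w_0^\nu}\boldsymbol\delta_{s+w_1^\nu}$. Then
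$$\psi_s(c,b)=\bigl\langle B^{-t_0(c)}\boldsymbol\delta_{t_1(c)},\ \boldsymbol k_s(b)\bigr\rangle,$$
and each $\boldsymbol k_s$ is a shift of $\boldsymbol k_0$. All queries, keys and values are linear in the encoding
$$\Bigl(B^{-t_0}\boldsymbol\delta_{t_1},\ \ B^{u_0}\boldsymbol\delta_{u_1},\ \ \boldsymbol k_0,\ \ \sigma_j,\ \ \sigma_j^{-1}\sum_s\varphi_s\boldsymbol k_s\Bigr),$$
which has dimension $O(M/\ell)$. ∎

### B.2 The Product Bound (Theorem 2)

Set $n=\lfloor K/12\rfloor$, $r=\lceil6N/K\rceil\ge6$ and $\mathcal X=\{0,\dots,r-1\}^n$. Then $2n(r-1)<N$, and so $|\mathcal X|\le2^{n(r-1)}\le2^{N/2}$. Since $K\ge48$,
$$\log(r^n/4)\ge(n-1)\log r\ge\frac K{24}\log(6N/K).\tag{5}$$
A *rectangle* is a nonempty product set in $\mathcal X^2$.

**Lemma 8 (Hard inputs).** There are inputs $x(\xi,\zeta)$, for $\xi,\zeta\in\mathcal X$, whose first $n(r-1)$ tokens depend only on $\xi$, whose other tokens depend only on $\zeta$, and whose last token is $0$. They satisfy
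$$\mathrm{CPM}_N=\kappa\langle\xi,\zeta\rangle+F(\xi)+F'(\zeta)$$
for some functions $F,F'$ and a constant $\kappa\in\{1,2\}$.

*Proof.* Let $\pi(a)=-Ga\bmod M$ and $E(a,b)=\mathbb 1[\pi(a)=b]+\mathbb 1[\pi(b)=a]$. For each of the $K$ elements $b$ in the image of $\pi$, choose a preimage $a(b)$. Then $E(a(b),b)\in\{1,2\}$. For distinct $b,b'$ in the image, $E(a(b),b')\ne0$ forces $b=\pi(\pi(b'))$.

On the image, join each $b'$ to $\pi(\pi(b'))$ and discard loops. This graph has at most $K$ edges, so Turán's bound gives an independent set of size at least $K/3$. At least half of that set shares one value $\kappa$ of $E(a(b),b)$. Since $K/6\ge n+2$, we obtain pairs $(a_k,b_k)$, for $k\in[n+2]$, with
$$E(a_k,b_{k'})=\kappa\,\mathbb 1[k=k'].$$

Fill the first $n(r-1)$ positions with $\xi_k$ copies of $a_k$ for each $k\le n$, padding with $a_{n+1}$. Fill the next $n(r-1)$ positions with $\zeta_k$ copies of $b_k$, padding with $b_{n+2}$. Fill the rest with zeros.

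As $x_N=0$, the value $\mathrm{CPM}_N$ counts the ordered pairs with $\pi(x_{j_1})=x_{j_2}$. Pairs that meet both of the first two segments contribute $\kappa\langle\xi,\zeta\rangle$. The contribution of any other pair depends on at most one of $\xi$ and $\zeta$. ∎

For $S\ge0$, call $f:\mathcal X^2\to\mathbb R$ *$S$-fractional* if
$$f(\xi,\zeta)=c(\xi)+c'(\zeta)+\sum_{s=1}^S\frac{A_s(\xi)+A'_s(\zeta)}{D_s(\xi)+D'_s(\zeta)},\qquad D_s,D'_s>0.$$
An *$S$-test* is a function $\tau=\sum_{\theta\in\Theta}\mathbb 1[f>\theta]$, where $f$ is $S$-fractional and $\Theta$ is a nonempty set of fewer than $N^2$ real numbers.

We use Warren's theorem (1968) in the form given by Goldberg and Jerrum (1995). It states that $m\ge v$ real polynomials of degree at most $\Delta$ in $v$ variables realize at most $(8e\Delta m/v)^v$ sign vectors in $\{-,0,+\}^m$. When $\Delta\le v$, this is at most $(8em)^v$. The latter bound also holds for $1\le m<v$, because it then exceeds $3^m$.

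**Lemma 9 (One test).** Given an $S$-test $\tau$, any rectangle can be partitioned into at most $N^{12S+8}$ rectangles, each labelled with a value of $\tau$, so that the label differs from $\tau$ on at most a $1/(4N)$ fraction of the original rectangle.

*Proof.* Let the rectangle be $Y\times Y'$. Choose a maximal set $\mathcal C\subseteq Y$ whose rows $\tau(\xi,\cdot)$ pairwise differ on more than a $1/(4N)$ fraction of $Y'$.

Sample $4N^2$ columns independently and uniformly from $Y'$. Two given rows of $\mathcal C$ agree on all of them with probability at most $e^{-N}$. There are at most $2^N$ pairs of rows, so some sample distinguishes all of them.

Fix a sampled column $\zeta$ and a threshold $\theta$. After clearing the positive denominators, the condition $f>\theta$ becomes a polynomial inequality of degree at most $S+1$ in the $2S+1$ quantities $c(\xi),A_s(\xi),D_s(\xi)$. There are at most $4N^4$ such polynomials, and their signs determine a row on the sample. Therefore
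$$|\mathcal C|\le(32eN^4)^{2S+1}\le N^{12S+6}.$$

By maximality, every row of $Y$ can be assigned to a centre in $\mathcal C$ from which it differs on at most a $1/(4N)$ fraction of $Y'$. Group the rows by centre. For each group, split $Y'$ according to the centre's value of $\tau$, and use that value as the label. Each group produces at most $N^2$ rectangles. ∎

**Lemma 10 (Discrepancy).** Suppose $\mathcal X^2$ is partitioned into $Q$ rectangles with integer labels, and the label equals $\langle\xi,\zeta\rangle$ on at least $3/4$ of $\mathcal X^2$. Then $Q\ge r^n/4$.

*Proof.* Let $\omega$ be a primitive $r$-th root of unity. The sum of $\omega^{\langle\xi,\zeta\rangle-\mathrm{label}}$ over $\mathcal X^2$ has real part at least $r^{2n}/2$.

The matrix $(\omega^{\langle\xi,\zeta\rangle})$ has orthogonal rows and operator norm $r^{n/2}$. A rectangle $\mathcal R$ thus contributes at most $r^{n/2}\sqrt{|\mathcal R|}$ in absolute value. By Cauchy–Schwarz, the whole sum has magnitude at most $r^{3n/2}\sqrt Q$. Comparing the two estimates proves the lemma. ∎

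**Proof of Theorem 2.** We use only that the output error is less than $1/2$. If $U+1>N$, the claim follows from $K\log(6N/K)\le N\log N$. So assume $U+1\le N$, and put $S=HP$.

On the inputs of Lemma 8, the vector $\boldsymbol e_N$ and the queries at position $N$ are fixed. Splitting the sums in (1) gives
$$\boldsymbol y_N=\sum_{s=1}^S\frac{\boldsymbol A_s(\xi)+\boldsymbol A'_s(\zeta)}{D_s(\xi)+D'_s(\zeta)},\qquad D_s,D'_s>0.\tag{6}$$
Every affine function of $\boldsymbol y_N$ is therefore $S$-fractional, whatever the dimension.

For $z\in\{0,1\}^{k-1}$, replace the ReLU of each unit $k'<k$ by multiplication by $z_{k'}$. Let $f_z$ be the resulting input to unit $k$, or the resulting output if $k=U+1$. It is affine in $\boldsymbol y_N$.

Start with the single rectangle $\mathcal X^2$ and refine it in $U+1$ rounds.

- In round $k\le U$, each rectangle carries the string $z$ of its earlier labels. Refine it by Lemma 9 with the test $\mathbb 1[f_z>0]$.
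- In round $U+1$, use the $S$-fractional function $(f_z-F-F')/\kappa$ with thresholds $\frac12,\frac32,\dots,n(r-1)^2-\frac12$. There are fewer than $N^2$ of them.

In each round, the new label differs from the test being applied on at most a $1/(4N)$ fraction of $\mathcal X^2$. So at least $3/4$ of the points receive no wrong label.

At such a point, induction on $k$ shows that $z$ is the true activation pattern. The last $f_z$ is then the model's output, and by Lemma 8 the last label is $\langle\xi,\zeta\rangle$.

The final partition has at most $N^{(12S+8)(U+1)}$ rectangles. Lemma 10 and (5) give
$$(12S+8)(U+1)\log N\ \ge\ \frac K{24}\log(6N/K).$$
Since $12S+8\le20S$, the theorem follows. ∎

### B.3 Bounded Range (Theorem 3)

As before, we may assume that $S=HP\le N$ and $U+1\le N$. The numbers $\ln D_s(\xi)$ and $\ln D'_s(\zeta)$ in (6) lie in $[-2^\beta,\,2^\beta+\ln(NP)]$. This interval has length at most $2^\beta N$.

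Round each of them up to a multiple of $\gamma=2^{-2\beta}/(16N)$. Each rounded number takes at most $2^{3\beta}N^3$ values and depends on only one of $\xi,\zeta$. Their level sets partition $\mathcal X^2$ into at most $(2^{3\beta}N^3)^{2S}$ rectangles.

Replace the denominators in (6) by their rounded versions. Each fraction is an average of vectors of norm at most $2^\beta$, and the replacement multiplies it by a factor in $[e^{-\gamma},1]$. So $\boldsymbol y_N$ moves by at most $S\gamma2^\beta$, and the output moves by at most $S\gamma2^{2\beta}\le1/16$. The error remains below $1/2$.

On each rectangle the new denominators are constant, so every affine function of the modified $\boldsymbol y_N$ is $0$-fractional there. Run the $U+1$ rounds of Appendix B.2 from this partition, applying Lemma 9 to $0$-tests. Lemma 10 and (5) give
$$6S(\beta+\log N)+8(U+1)\log N\ \ge\ \frac K{24}\log(6N/K).$$
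Dividing by 8 proves the theorem. ∎

### B.4 Head and Parameter Counts (Corollaries 4 and 5)

**Proof of Corollary 4.** The lower bounds follow from Theorem 2 and $U+1\ge1$. Here $\log(6N/K)\ge1$ always holds, and $\log(6N/K)\ge\delta\log N$ holds in part 3.

For the upper bound in part 1, use Theorem 1(a) when $P\ge6$. When $P\le5$, use Theorem 1(b) and $H-2\ge HP/9$. For parts 2 and 3, take $\ell=1$ in Theorem 1, noting that $\lceil\sqrt K\rceil\ge7$. Part 4 is Theorem 1(b) with $H=3$. ∎

**Proof of Corollary 5.** Every model has $W\ge HP$ and $W\ge U$. Theorem 2 then gives $W=\Omega(\sqrt{N/\log N})$. For $\beta\ge\log N$, Theorem 3 gives $W=\Omega(N/\beta)$.

For the upper bound, choose $C\ge1$ so that the range in Theorem 1(a) is at most $2^{C\ell\log N}$. Set
$$\ell^*=\Bigl\lfloor\min\Bigl\{\frac{\beta}{C\log N},\ \sqrt{\frac N{\log N}}\Bigr\}\Bigr\rfloor\ge1,\qquad H=5,\qquad P=\lceil N/\ell^*\rceil.$$
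Then $6\le P\le N$ and $\ell\le\ell^*$, so the model has range $2^\beta$. Its projections have $O(1)$ entries, its mixing and collapse maps have $O(P)$ entries, and its MLP has $O(\ell^*\log N)$ parameters. The total is $O(N/\ell^*+\ell^*\log N)$, as claimed. ∎

**Cost of the encoder.** The 19 features in Theorem 1(a) come from the scalar token by a constant number of arithmetic operations on $O(\log N)$-bit integers, after reducing $G$ modulo $M$. A ReLU network can extract the token's bits using the integer identity
$$\mathbb 1[x\ge k]=\mathrm{ReLU}(x-k+1)-\mathrm{ReLU}(x-k).$$
It can then simulate the schoolbook Boolean circuits for these operations. This token-wise encoder has $(\log N)^{O(1)}$ parameters, so Corollary 5 also holds when they are counted.
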